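\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{csquotes}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\R{\mathbb{R}}
\newcommand\bbC{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\bbP{\mathbb{P}}
\newcommand\bbE{\mathbb{E}}
\newcommand\cR{\mathcal{R}}
\newcommand\cO{\mathcal{O}}
\newcommand\cL{\mathcal{L}}
\newcommand\E{\mathcal{E}}
\newcommand\bA{\mathbf{A}}
\newcommand\bB{\mathbf{B}}
\newcommand\bC{\mathbf{C}}
\newcommand\bD{\mathbf{D}}
\newcommand\bG{\mathbf{G}}
\newcommand\bL{\mathbf{L}}
\newcommand\bM{\mathbf{M}}
\newcommand\bV{\mathbf{V}}
\newcommand\bW{\mathbf{W}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
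\newcommand\rT{\mathrm{T}}
\newcommand\mw{\mathsf{w}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{row}

\begin{document}

\begin{frontmatter}

\title{Minimal Width of Group Convolution: One Extra Channel for Images, Linearly Many for Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efficient neural networks replace standard convolutions by group convolutions and rely on depth and intergroup communication to recover what is lost.
The available approximability estimates concern a single layer, so they do not tell us whether this recovery is possible.
In this paper, we show that the answer depends on the spatial dimension.
We study the least width at which networks of group convolutions, with any depth and any pointwise mixing of channels, represent every standard convolution on $n$ channels.
This width is $n$ in one dimension and exactly $n+1$ in two dimensions, whatever the kernel size of the target.
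In three dimensions, linearly many extra channels are necessary: at least $n/5$ for depthwise convolutions, and at least $0.12n$ even with only two equal groups.
The three-dimensional bound holds for almost every $3\times3\times3$ convolution with zero-mean kernels, and also holds in the presence of activation functions.
We further turn it into a lower bound on the approximation error that is independent of the depth and of the number of channels.
The results apply to channel shuffling and balanced group convolution.
\end{abstract}

\begin{keyword}
Convolutional layer \sep Group convolution \sep Minimal width \sep Approximability estimate
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{Sec:Int}
In a convolutional neural network~(CNN), a standard convolutional layer connects every input channel to every output channel, so its cost is quadratic in the number of channels.
Group convolution~\citep{krizhevsky2012} lowers this cost by filtering disjoint groups of channels separately.
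Its extreme case, depthwise convolution, is a basic component of efficient networks for images~\citep{chollet2017,sandler2018} and videos~\citep{tran2019}.

Since separate groups exchange no information, practical architectures add some form of intergroup communication.
Examples are pointwise convolution, channel shuffling~\citep{zhang2018}, learned groupings~\citep{huang2018,wang2019}, and the intergroup mean of balanced group convolution~(BGC)~\citep{lee2023}.
\citet{lee2023} estimated how well one group convolution or one BGC layer approximates a standard convolution.
They also observed that shuffling and learned groupings work only through the composition of several layers, and that no theory was available for them.

Unrestricted width makes the multilayer problem trivial.
With $2n$ channels, a network can store its $n$ inputs while it accumulates its $n$ outputs.
A narrower network must overwrite inputs before the outputs are complete.
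For real matrices, Gaussian elimination does this without any extra channel.
For convolutions, the elimination breaks down, because a finite filter generally has no finite inverse.

In this paper, we estimate how many extra channels are needed.
In two dimensions, one is always enough, and it is also necessary~(see Theorems~\ref{thm:upper} and~\ref{thm:lower2}).
In three or more dimensions, a positive fraction of $n$ is necessary~(see Theorem~\ref{thm:lower3}).
The obstruction already occurs for small kernels with zero mean.
Such kernels are discrete derivatives, and they are used in PDE-based networks~\citep{long2018} and in difference convolutions~\citep{yu2020}.

The question that guides this work is the following:
\begin{displayquote}
\textit{Do depth and intergroup communication restore the full representation capacity of standard convolution? If they do not, how much wider must the network be?}
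\end{displayquote}

Our contributions are listed below.
\begin{itemize}
\item We prove that the minimal width in two dimensions is exactly $n+1$. Consequently, every sequential two-dimensional CNN of width $n$ with unit strides equals a depthwise separable CNN of width $n+1$.
\item We prove that the minimal width of depthwise separable networks in three dimensions lies between $6n/5$ and $2n-1$. We give corresponding bounds for all group sizes and all higher dimensions, with or without activation functions.
\item We prove a lower bound on the approximation error of stable networks below this width, valid for every depth.
\end{itemize}

Section~\ref{Sec:GC} defines the networks and states two classical algebraic results.
Section~\ref{Sec:Main} contains the main theorems and their proofs.
Section~\ref{Sec:Comparison} applies them to particular architectures and discusses earlier work.
Section~\ref{Sec:Conc} closes with the questions that remain open.

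\section{Group convolution}
\label{Sec:GC}
A channel in dimension $d$ is a function $x\colon\Z^d\to\R$.
The ring of Laurent polynomials $\cR=\R[z_1^{\pm1},\dots,z_d^{\pm1}]$ acts on channels by $(z^\alpha x)(p)=x(p+\alpha)$.
A standard convolution from $n$ to $m$ channels is a matrix
\begin{equation*}
\bW=\sum_{\alpha\in\Z^d}W_\alpha z^\alpha\in\cR^{m\times n},
\qquad W_\alpha\in\R^{m\times n},
\end{equation*}
and composition of convolutions is multiplication of matrices.
Two such matrices are equal if and only if they act identically on all periodic grids.
Thus, we always ask for a single network that works for every input size.

A \emph{pointwise convolution} is a real matrix.
A \emph{group convolution with group size at most $b$} is a block-diagonal matrix
\begin{equation}
\label{eqn:group}
\bL=\diag(\bB_1,\dots,\bB_N),
\end{equation}
where each $\bB_k$ is a matrix over $\cR$ with at most $b$ columns.
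The blocks may have different shapes, including no rows or no columns, and their kernel sizes are arbitrary.
The case $b=1$ is \emph{depthwise convolution}.

A \emph{network with group size at most $b$} is a product
\begin{equation}
\label{eqn:net}
\bV=\bL_T\cdots\bL_1
\end{equation}
of pointwise convolutions and group convolutions of the form~\eqref{eqn:group}.
Its \emph{width} is the largest number of rows or columns of a factor.
Permutations are pointwise convolutions, so~\eqref{eqn:net} includes all fixed and learned regroupings.
Channels carried by a skip connection count toward the width.

For $\bW\in\cR^{n\times n}$, let $\mw_b(\bW)$ be the least width of a network with group size at most $b$ that equals $\bW$.
The \emph{minimal width} is
\begin{equation*}
\mw_b(n,d)=\max_{\bW\in\cR^{n\times n}}\mw_b(\bW).
\end{equation*}
Clearly, $\mw_b(\bW)\geq n$.

We write $e_j$ for the standard basis vectors.
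A \emph{transvection} is a matrix $I+f e_ie_j^{\rT}$ with $f\in\cR$ and $i\neq j$.
We use the following results; see \citet{lam2006} for an exposition.

\begin{theorem}[\citealp{swan1978,suslin1977}]
\label{thm:known}
For every $d\geq1$, the following hold.
\begin{enumerate}[label=\emph{(\roman*)}]
\item Every finitely generated projective $\cR$-module is free.
\item If $w\geq3$, then every matrix in $\mathrm{SL}_w(\cR)$ is a product of transvections.
\end{enumerate}
\end{theorem}

\section{Main results}
\label{Sec:Main}
In this section, we prove that, for $1\leq b<n$,
\begin{gather*}
\mw_b(n,1)=n,\qquad \mw_b(n,2)=n+1,\\
\psi_d(b/n)\,n\leq\mw_b(n,d)\leq2n-b\qquad(d\geq3),
\end{gather*}
where
\begin{equation}
\label{eqn:psi}
\psi_d(\beta)=2-\frac{2+\sqrt{4+(d^2-4)\beta^2}}{d+2}.
\end{equation}
For $d\geq3$, the function $\psi_d$ decreases strictly from $\psi_d(0)=2d/(d+2)$ to $\psi_d(1)=1$.

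\subsection{One and two dimensions}
Our constructions in one and two dimensions use only very simple layers.
We call a layer \emph{small} if it is pointwise, or if it is diagonal and each entry has the form $a_{-1}z_i^{-1}+a_0+a_1z_i$.
In two dimensions, the latter are depthwise convolutions with $3\times1$ and $1\times3$ kernels.
We first record that invertible convolutions need no extra channel.

\begin{lemma}
\label{lem:inv}
Every $w\times w$ transvection is a product of small $w\times w$ layers.
If $w\geq3$, the same is true of every matrix in $\mathrm{GL}_w(\cR)$.
\end{lemma}
\begin{proof}
Let $\bD$ multiply the $j$th channel by $z^\alpha$ and fix the other channels.
Both $\bD$ and $\bD^{-1}$ are products of small layers, and
\begin{equation*}
I+cz^\alpha e_ie_j^{\rT}=\bD^{-1}(I+ce_ie_j^{\rT})\bD,\qquad c\in\R.
\end{equation*}
Multiplying these matrices over the monomials of $f$ gives $I+fe_ie_j^{\rT}$.
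The determinant of an invertible matrix has the form $cz^\alpha$.
After dividing one row by it, we apply Theorem~\ref{thm:known}(ii).
\end{proof}

The difficulty lies in noninvertible convolutions.
We construct the network backward from its output, alternately removing a one-dimensional filter and freeing a channel.

\begin{theorem}
\label{thm:upper}
Let $n\geq2$ and $\bW\in\cR^{n\times n}$.
Then $\bW$ equals a network of small layers whose width is $n$ if $d=1$, and at most $n+1$ if $d=2$.
\end{theorem}
\begin{proof}
If $d=1$, then $\cR$ is Euclidean.
Reduction to the Smith normal form writes $\bW$ as a product of transvections and a diagonal matrix.
Each diagonal entry is a product of a monomial and real polynomials of degree at most two.
Lemma~\ref{lem:inv} finishes this case.

Let $d=2$.
Call $\bM\in\cR^{(n+1)\times n}$ \emph{reachable} if it equals a network of small layers of width $n+1$.
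It suffices to show that every $\bM$ is reachable, since we may append a zero row to $\bW$ and discard it in the last layer.
Let $\row(\bM)\subset\cR^n$ be the module generated by the rows of $\bM$.
Suppose that some matrix is not reachable.
Since $\cR$ is Noetherian, we can choose such a matrix $\bM$ with $\row(\bM)$ maximal.
Set $Q=\cR^n/\row(\bM)$.

\emph{Case 1: a nonzero element of $Q$ is annihilated by a nonzero polynomial in $z_1$.}
By factoring the polynomial, we find an irreducible $f\in\R[z_1]$, not a unit of $\cR$, and a vector $v\notin\row(\bM)$ such that $fv\in\row(\bM)$.
The ring $\cR/(f)$ is isomorphic to $\R[z_2^{\pm1}]$ or $\bbC[z_2^{\pm1}]$, so it is Euclidean.
We bring $\bM$ to row echelon form modulo $f$ by transvections and lift these to $\cR$.
This gives $\bG\in\mathrm{GL}_{n+1}(\cR)$ and an integer $r$ such that the rows $g_1,\dots,g_r$ of $\bG\bM$ are linearly independent over $\cR/(f)$, while the remaining rows are $fg_{r+1},\dots,fg_{n+1}$ with $g_i\in\cR^n$.
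Let $\bM'$ have rows $g_1,\dots,g_{n+1}$.
Then
\begin{equation}
\label{eqn:step1}
\bM=\bG^{-1}\diag(I_r,fI_{n+1-r})\,\bM'.
\end{equation}
Write $fv=\sum_{i\leq r}a_ig_i+f\sum_{i>r}a_ig_i$.
Independence modulo $f$ implies that $f$ divides $a_1,\dots,a_r$, so $v\in\row(\bM')$.
Thus $\row(\bM')$ strictly contains $\row(\bM)$, and $\bM'$ is reachable.
Since $\deg f\leq2$, Lemma~\ref{lem:inv} and~\eqref{eqn:step1} show that $\bM$ is reachable, a contradiction.

\emph{Case 2: every nonzero polynomial in $z_1$ acts injectively on $Q$.}
Let $\mathfrak{m}$ be a maximal ideal of $\cR$.
Its residue field is $\R$ or $\bbC$, so $\mathfrak{m}$ contains a nonzero polynomial in $z_1$.
Hence the localization $Q_{\mathfrak{m}}$ is zero or has depth at least one.
The ring $\cR_{\mathfrak{m}}$ is regular of dimension two.
By the Auslander--Buchsbaum formula~\citep[Theorem~1.3.3]{bruns1998}, the depth and the projective dimension of a nonzero finitely generated $\cR_{\mathfrak{m}}$-module add up to two.
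Therefore $Q_{\mathfrak{m}}$ has projective dimension at most one, and $\row(\bM)_{\mathfrak{m}}$ is free.
It follows that $\row(\bM)$ is projective.

Consequently, the surjection $\cR^{n+1}\to\row(\bM)$, $u\mapsto u\bM$, splits.
Its kernel and its image are free by Theorem~\ref{thm:known}(i), and its kernel has rank at least one.
Combining bases of the two summands, we obtain $\bG\in\mathrm{GL}_{n+1}(\cR)$ such that
\begin{equation*}
\bG\bM=\begin{bmatrix}\bA\\0\end{bmatrix},\qquad\bA\in\cR^{n\times n}.
\end{equation*}
If $\row(\bM)=\cR^n$, then $\bA$ is invertible.
In this case, $\bM$ is obtained by appending a zero channel and applying the invertible matrix $\bG^{-1}\diag(\bA,1)$, so it is reachable by Lemma~\ref{lem:inv}.
Otherwise, choose $v\in\cR^n\setminus\row(\bM)$ and write
\begin{equation*}
\bM=\bG^{-1}\diag(I_n,0)\begin{bmatrix}\bA\\v\end{bmatrix}.
\end{equation*}
The last factor is reachable by the maximality of $\row(\bM)$, and hence so is $\bM$.
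This contradiction completes the proof.
\end{proof}

Next, we show that the extra channel cannot be removed, even if the layers have arbitrarily large kernels.

\begin{theorem}
\label{thm:lower2}
Let $d=2$ and $n\geq2$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item There is a convolution $\bW\in\cR^{n\times n}$ with $3\times3$ kernels such that $\mw_b(\bW)=n+1$ for every $b<n$.
\item Almost every convolution $\bW\in\cR^{n\times n}$ with $3\times3$ kernels satisfies $\mw_1(\bW)=n+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\det\bW$ is irreducible in $\cR$ and that $\mw_b(\bW)=n$.
All layers of a network of width $n$ for $\bW$ are then nonsingular $n\times n$ matrices, so all their blocks are square.
Exactly one block $\bB$ has a determinant that is not a unit.
Hence
\begin{equation}
\label{eqn:oneblock}
\bW=\bG\diag(\bB,I)\,\bG',\qquad\bG,\bG'\in\mathrm{GL}_n(\cR),
\end{equation}
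where $\bB$ has size at most $b$.
In particular, $\bW(1,1)$ has rank at least $n-b$.

For~(i), take
\begin{equation*}
\bW=(z_1-1)I-(z_2-1)\Bigl(z_2^{-1}e_1e_n^{\rT}+\sum_{j<n}e_{j+1}e_j^{\rT}\Bigr).
\end{equation*}
With $u=z_1-1$, we have $z_2\det\bW=z_2u^n-(z_2-1)^n$.
This polynomial is primitive in $u$, and its reciprocal satisfies Eisenstein's criterion at the prime $z_2$.
Thus $\det\bW$ is irreducible.
Since $\bW(1,1)=0$, we get $\mw_b(\bW)>n$.

For~(ii), we allow complex weights and regard $z_1z_2\bW$ as a map $\cO(-2,-2)^n\to\cO^n$ on $\bbP^1\times\bbP^1$.
Let $\Gamma$ be the zero scheme of its determinant and $\cL$ its cokernel.
The singular locus of the determinant has codimension four in the space of matrices.
By Bertini's theorem, $\Gamma$ is therefore smooth for generic $\bW$.
It is then an irreducible curve of bidegree $(2n,2n)$, and $\cL$ is a line bundle on it.
Since $\cO(-2,-2)$ has no cohomology in degrees zero and one, the map $\cO^n\to\cL$ is the evaluation map of $H^0(\cL)$.
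Hence $\cL$ determines $\bW$ up to the action of $\mathrm{GL}_n(\bbC)\times\mathrm{GL}_n(\bbC)$, whose orbits have dimension at most $2n^2-1$.

Consider the set of $\bW$ for which $\Gamma$ is smooth and~\eqref{eqn:oneblock} holds over $\bbC$ with $b=1$.
Bounding the degrees of the factors and of the inverses of $\bG$ and $\bG'$ shows that it is a countable union of constructible sets.
For such $\bW$, the bundle $\cL$ is trivial on $\Gamma\cap(\bbC^*)^2$.
It is thus given by a divisor supported on the finitely many remaining points, which leaves countably many choices of $\cL$ for each $\Gamma$.
The curves $\Gamma$ form a family of dimension $4n^2+4n$.
Each of the constructible sets therefore has dimension at most $6n^2+4n-1$, which is less than $9n^2$ for $n\geq2$.
Its real points form a null set.

In both parts, the matching upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Three and more dimensions}
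For real matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, and $P_X$ denotes the orthogonal projection onto a subspace $X$.
We define the moments of a convolution $\bA$ by
\begin{equation*}
\bA^{(0)}=\sum_\alpha A_\alpha,\qquad
\bA^{(i)}=\sum_\alpha\alpha_iA_\alpha\quad(1\leq i\leq d).
\end{equation*}
They satisfy
\begin{equation}
\label{eqn:leibniz}
(\bC\bM)^{(0)}=\bC^{(0)}\bM^{(0)},\qquad
(\bC\bM)^{(i)}=\bC^{(i)}\bM^{(0)}+\bC^{(0)}\bM^{(i)}.
\end{equation}
The \emph{partial products} of the network~\eqref{eqn:net} are $\bM_t=\bL_t\cdots\bL_1$ and $\bC_t=\bL_T\cdots\bL_{t+1}$ for $0\leq t\leq T$.

A network that annihilates constant inputs must lose them at most $b$ dimensions at a time.
The following lemma inspects the network halfway through this loss.
It shows that, if the network is narrow, then its $d$ first moments have a large common block of zeros.
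We state it with a tolerance $\tau$ for later use.

\begin{lemma}
\label{lem:corner}
Let $\bV\in\cR^{n\times n}$ be a network of width $w$ with group size at most $b$.
Assume that $\|\bM_t^{(i)}\|,\|\bC_t^{(i)}\|\leq\kappa$ for all $t$ and $1\leq i\leq d$.
Let $0\leq\tau<1$, and assume that at most $r$ singular values of $\bV^{(0)}$ exceed $\tau^2$.
Then, for every integer $\sigma$ with $b<\sigma\leq2n-w-r$, there are subspaces $X,Y\subset\R^n$ such that
\begin{equation}
\label{eqn:dims}
\dim X+\dim Y=\sigma,\qquad|\dim X-\dim Y|\leq b,
\end{equation}
and $\|P_Y\bV^{(i)}P_X\|\leq3\kappa\tau$ for $1\leq i\leq d$.
\end{lemma}
\begin{proof}
We first refine the sequence of factorizations $\bV=\bC_t\bM_t$.
In a group convolution $\bL_t$, we apply the blocks one at a time, beginning with those that have fewer rows than columns.
This gives intermediate factorizations $\bV=\bC\bM$ of inner dimension at most $w$.
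The matrix $\bM$ consists of some rows of $\bM_{t-1}$ and some rows of $\bM_t$, and the analogous statement holds for the columns of $\bC$.
Hence
\begin{equation}
\label{eqn:refined}
\|\bM^{(i)}\|,\ \|\bC^{(i)}\|\leq\sqrt2\,\kappa,\qquad1\leq i\leq d.
\end{equation}
By the singular value decomposition, a pointwise layer is depthwise after orthogonal changes of its input and output channels.
These changes preserve the singular values of all moments of the adjacent partial products, so we can refine pointwise layers in the same way.

For each factorization in the refined sequence, let $k$ be the largest dimension of a subspace of $\R^n$ on which $\|\bM^{(0)}x\|\leq\tau\|x\|$.
Initially $\bM=I$ and $k=0$.
At the end, $\bM=\bV$ and $k\geq n-r\geq\sigma$.
Applying one block does not change $\|\bM^{(0)}x\|$ if the entries of $\bM^{(0)}x$ read by this block vanish.
Such $x$ form a subspace of codimension at most $b$, so $k$ changes by at most $b$ at each step.
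We can therefore fix a factorization with
\begin{equation*}
\frac{\sigma-b}{2}\leq k\leq\frac{\sigma+b}{2}.
\end{equation*}

Let $X$ be the span of the right singular vectors of $\bM^{(0)}$ with singular values at most $\tau$, including its kernel.
Then $\dim X=k$, $\|\bM^{(0)}P_X\|\leq\tau$, and $\|\bM^{(0)}x\|>\tau\|x\|$ for all nonzero $x\in X^\perp$.
On a subspace of $X^\perp$ of dimension at least $n-k-r$, we have
\begin{equation*}
\|\bC^{(0)}\bM^{(0)}x\|=\|\bV^{(0)}x\|\leq\tau^2\|x\|\leq\tau\|\bM^{(0)}x\|.
\end{equation*}
Since $\bM^{(0)}$ is injective on this subspace, at most $w-(n-k-r)$ singular values of $\bC^{(0)}$ exceed $\tau$.
As $2n-w-r-k\geq\sigma-k$, there is a subspace $Y\subset\R^n$ of dimension $\sigma-k$ with $\|P_Y\bC^{(0)}\|\leq\tau$.
The pair $X,Y$ satisfies~\eqref{eqn:dims}.
Finally, \eqref{eqn:leibniz} and~\eqref{eqn:refined} give
\begin{equation*}
\|P_Y\bV^{(i)}P_X\|
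\leq\|\bC^{(i)}\|\,\|\bM^{(0)}P_X\|+\|P_Y\bC^{(0)}\|\,\|\bM^{(i)}\|
\leq2\sqrt2\,\kappa\tau.\qedhere
\end{equation*}
\end{proof}

We apply the lemma to a Gaussian convolution in which the mean of each kernel has been subtracted.

\begin{assumption}
\label{ass:W}
The convolution $\bW\in\cR^{n\times n}$ is supported on $\{-1,0,1\}^d$, where $W_\alpha=G_\alpha-3^{-d}\sum_{\alpha'}G_{\alpha'}$ and all entries of the $3^d$ matrices $G_\alpha$ are independent with distribution $\mathcal{N}(0,1/n)$.
\end{assumption}

Under this assumption, $\bW^{(0)}=0$ and $\bW^{(i)}=\sum_\alpha\alpha_iG_\alpha$.
Hence all entries of $\bW^{(1)},\dots,\bW^{(d)}$ are independent centered Gaussians with variance $2\cdot3^{d-1}/n$.

\begin{theorem}
\label{thm:lower3}
Let $d\geq3$ and $1\leq b\leq n$.
Under Assumption~\ref{ass:W}, we have almost surely
\begin{equation*}
\mw_b(\bW)\geq\psi_d(b/n)\,n.
\end{equation*}
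On the other hand, every $\bW\in\cR^{n\times n}$ satisfies $\mw_b(\bW)\leq2n-b$.
\end{theorem}
\begin{proof}
Define
\begin{equation*}
q(\sigma)=(d+2)\sigma^2-4n\sigma-(d-2)b^2.
\end{equation*}
By~\eqref{eqn:psi}, its positive root is $\sigma_*=(2-\psi_d(b/n))n$.
We have $\sigma_*\geq4n/(d+2)$, and $\sigma_*\geq b$ because $q(b)\leq0$.
If $k=\dim X$ and $l=\dim Y$ satisfy~\eqref{eqn:dims}, then $kl\geq(\sigma^2-b^2)/4$, so
\begin{equation}
\label{eqn:count}
dkl-k(n-k)-l(n-l)=(d-2)kl+\sigma^2-n\sigma\geq\frac{q(\sigma)}{4}.
\end{equation}

Suppose that $\sigma=2n-\mw_b(\bW)$ exceeds $\sigma_*$.
Lemma~\ref{lem:corner} with $\tau=r=0$ gives $X,Y$ satisfying~\eqref{eqn:dims} and $P_Y\bW^{(i)}P_X=0$ for $1\leq i\leq d$.
For fixed $X,Y$, these are $dkl$ independent linear conditions on $(\bW^{(1)},\dots,\bW^{(d)})\in\R^{dn^2}$.
The pairs $X,Y$ form a manifold of dimension $k(n-k)+l(n-l)$.
Since $q(\sigma)>0$, \eqref{eqn:count} shows that the tuples admitting such a pair form a smooth image of a manifold of dimension less than $dn^2$.
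This is a null set, and there are finitely many choices of $k$ and $l$.

For the upper bound, we append $n-b$ zero channels and accumulate the first $n-b$ outputs in them by transvections.
We then replace the first $b$ inputs by their contribution to the last $b$ outputs, which is one block of size $b$.
Further transvections add the contributions of the other inputs.
By Lemma~\ref{lem:inv}, the resulting network has width $2n-b$.
\end{proof}

\begin{remark}
For $d=3$ and $b=1$, the lower bound is at least $6n/5-1/(4n)$.
Since the width is an integer, we obtain $\mw_1(\bW)\geq6n/5$ for $n\geq2$.
For $d=2$, the left-hand side of~\eqref{eqn:count} is never positive, in agreement with Theorem~\ref{thm:upper}.
As $d\to\infty$, the lower bound converges to the upper bound $2n-b$.
\end{remark}

\subsection{Approximability estimate}
Following \citet{lee2023}, we measure the error by the mean squared difference of the outputs.
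If the entries of $\bx$ are independent with mean zero and variance one, then the error per channel and per position is
\begin{equation*}
\E(\bV)=\frac1n\bbE_{\bx}\left[\|(\bW\bx-\bV\bx)(0)\|^2\right]
=\frac1n\sum_\alpha\|W_\alpha-V_\alpha\|_F^2.
\end{equation*}
For $\Lambda\geq1$ and an integer $\rho\geq1$, we call a network \emph{$(\Lambda,\rho)$-stable} if each partial product has operator norm at most $\Lambda$ on $\ell^2$ and is supported in $[-\rho,\rho]^d$.
This places no restriction on the depth.

\begin{theorem}
\label{thm:approx}
Let $d\geq3$ and $\varepsilon>0$.
There is $c>0$, depending only on $d$ and $\varepsilon$, such that the following holds for $n\geq4/\varepsilon$ and $1\leq b\leq n$.
Under Assumption~\ref{ass:W}, with probability at least $1-2e^{-n^2}$, we have
\begin{equation*}
\E(\bV)\geq c\,\Lambda^{-4}\rho^{-d-4}
\end{equation*}
for all $\Lambda,\rho$ and all $(\Lambda,\rho)$-stable networks $\bV$ with group size at most $b$ and width at most $(\psi_d(b/n)-\varepsilon)n$.
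\end{theorem}
\begin{proof}
Throughout the proof, $c_1,c_2,c_3\geq1$ depend only on $d$ and $\varepsilon$.
We may assume that $\psi_d(b/n)-\varepsilon\geq1$, since otherwise there is no such network.
Set $\sigma=\lfloor\sigma_*+\varepsilon n/2\rfloor\leq n$.
Then $\sigma\geq\sigma_*+\varepsilon n/4>b$, and
\begin{equation}
\label{eqn:gap}
q(\sigma)\geq(d+2)(\sigma-\sigma_*)\sigma\geq\varepsilon n^2.
\end{equation}
We claim that there is $\gamma\in(0,1)$, depending only on $d$ and $\varepsilon$, such that with the stated probability
\begin{equation}
\label{eqn:nocorner}
\Bigl(\sum_{i=1}^d\|P_Y\bW^{(i)}P_X\|_F^2\Bigr)^{1/2}\geq\gamma\sqrt n
\quad\text{for all $X,Y$ satisfying~\eqref{eqn:dims}.}
\end{equation}

By the chi-squared tail bound, $\sum_{i=1}^d\|\bW^{(i)}\|_F^2\leq c_1^2n$ with probability at least $1-e^{-n^2}$.
The orthogonal projections of rank $k$ have a $\gamma$-net in the spectral norm with at most $(c_0/\gamma)^{k(n-k)}$ elements, where $c_0$ is an absolute constant~\citep{szarek1982}.
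If the chi-squared bound holds and~\eqref{eqn:nocorner} fails, then the left-hand side of~\eqref{eqn:nocorner} is at most $(1+2c_1)\gamma\sqrt n$ for some pair from the nets.
For a fixed pair of dimensions $k$ and $l$, this quantity is at least $n^{-1/2}\|g\|$, where $g$ is a standard Gaussian vector of dimension $\nu=dkl$.
By~\eqref{eqn:count} and~\eqref{eqn:gap}, we have $\nu\geq\varepsilon n^2/4$.
The estimate $\Pr(\|g\|\leq s\sqrt\nu)\leq(\sqrt e\,s)^\nu$ thus bounds the probability for one pair by $(c_2\gamma)^{dkl}$.
Using~\eqref{eqn:count} and~\eqref{eqn:gap} again, we bound the total probability by
\begin{equation*}
\sum_{k,l}\Bigl(\frac{c_0}{\gamma}\Bigr)^{k(n-k)+l(n-l)}(c_2\gamma)^{dkl}
\leq\bigl(c_3\gamma^{\varepsilon/4}\bigr)^{n^2},
\end{equation*}
where the sum runs over the dimensions allowed by~\eqref{eqn:dims}.
This is at most $e^{-n^2}$ for small $\gamma$, which proves the claim.

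Assume~\eqref{eqn:nocorner}, and let $\bV$ be a network as in the statement, of width $w$.
Bernstein's inequality for trigonometric polynomials allows us to take $\kappa=\Lambda\rho$ in Lemma~\ref{lem:corner}.
Put $K=(2\rho+1)^d$.
Since $\bW^{(0)}=0$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eqn:CS}
\|\bV^{(0)}\|_F^2\leq Kn\E(\bV),\qquad
\sum_{i=1}^d\|\bW^{(i)}-\bV^{(i)}\|_F^2\leq d\rho^2Kn\E(\bV).
\end{equation}
Let $\tau=\gamma/(6\sqrt d\,\Lambda\rho)$, and let $r$ be the number of singular values of $\bV^{(0)}$ that exceed $\tau^2$.
If $r>\varepsilon n/2$, then the first inequality in~\eqref{eqn:CS} yields $\E(\bV)\geq\varepsilon\tau^4/(2K)$.

Otherwise, $\sigma\leq2n-w-r$, and Lemma~\ref{lem:corner} provides $X,Y$ satisfying~\eqref{eqn:dims} and
\begin{equation*}
\Bigl(\sum_{i=1}^d\|P_Y\bV^{(i)}P_X\|_F^2\Bigr)^{1/2}
\leq3\Lambda\rho\tau\sqrt{dn}=\frac{\gamma\sqrt n}{2}.
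\end{equation*}
Together with~\eqref{eqn:nocorner} and the second inequality in~\eqref{eqn:CS}, this yields $\E(\bV)\geq\gamma^2/(4d\rho^2K)$.
Since $K\leq(3\rho)^d$, both cases give the asserted bound.
\end{proof}

In contrast, at width $2n$ the error can be made zero with $\rho=2$ and $\Lambda=1+\sum_\alpha\|W_\alpha\|$.
For each $\alpha$, one shifts the inputs by $\alpha$, adds $W_\alpha$ times them to the outputs, and shifts them back.
With high probability, this $\Lambda$ is bounded independently of $n$.

\begin{remark}
\label{rem:generic}
Neither the zero-mean condition nor the stability condition can simply be dropped.
Indeed, for $d\geq2$, almost every $\bW$ with unconstrained weights on a given finite support satisfies $\mw_1(\bW)\leq n+d$.
To see this, append a constant $n\times d$ matrix $Z$ to $\bW$.
Rank-deficient $n\times(n+d)$ matrices have codimension $d+1$.
Hence, for almost every pair $(\bW,Z)$, the matrix $[\bW(z)\ Z]$ has rank $n$ at all $z\in(\bbC^*)^d$.
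By the Nullstellensatz and Theorem~\ref{thm:known}(i), it forms the first $n$ rows of a matrix in $\mathrm{GL}_{n+d}(\cR)$, and Lemma~\ref{lem:inv} applies.
Thus every convolution is a limit of networks of width $n+d$.
Theorem~\ref{thm:approx} shows that, for a typical zero-mean target with large $n$, these networks must have unbounded amplification or unbounded receptive fields.
\end{remark}

\subsection{Activation functions}
A \emph{nonlinear network} is obtained from~\eqref{eqn:net} by inserting, between layers, a bias and an entrywise activation function for each channel.
We assume only that each activation function has finite one-sided derivatives at every point.
This includes the identity, ReLU, and all smooth functions.

Theorem~\ref{thm:upper} can be applied to each layer of a CNN, after padding rectangular layers with zeros.
Hence every two-dimensional composition of standard convolutions, biases, and activations of width $n$ equals a nonlinear depthwise separable network of width $n+1$.
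The next theorem shows that the exact lower bounds also persist.

\begin{theorem}
\label{thm:nonlinear}
Suppose that a nonlinear network of width $w$ with group size at most $b$ maps $\bx$ to $\bW\bx$ for every input with entries in $[-1,1]$.
Then $w\geq\mw_b(\bW)$.
\end{theorem}
\begin{proof}
At the zero input, every hidden channel is constant in space.
We evaluate the network at $s\bx$ and take the right derivative at $s=0$.
This gives a network $F$ with the same convolutions and no biases, such that $F(\bx)=\bW\bx$ for all bounded $\bx$.
Each activation of $F$ equals $a_+u$ for $u\geq0$ and $a_-u$ for $u\leq0$, with slopes $a_\pm$ that do not depend on the position.

Order the variables $x_j(\alpha)$ lexicographically in $(\alpha,j)$.
Define the sign of a nonzero linear form in finitely many of these variables as the sign of the coefficient of its largest variable.
Spatial translation preserves this sign.
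We now construct a linear network $\bV$ layer by layer.
If the preceding layers have been made linear, then the inputs of an activation in one channel are translates of a single linear form.
We replace the activation by multiplication by $a_+$ if the sign of this form is positive, and by $a_-$ otherwise.
The network $\bV$ has the same width and group size as $F$.

The outputs at position $0$ involve only finitely many of these forms and variables.
Suppose that these variables are positive and that each exceeds the preceding one by a sufficiently large factor.
Then every nonzero form takes a value of its own sign.
By induction over the layers, $(\bV\bx)(0)=F(\bx)(0)=(\bW\bx)(0)$ on this nonempty open set.
Both sides are linear, so $\bV=\bW$.
\end{proof}

\section{Comparison with existing works}
\label{Sec:Comparison}
We first specialize the results to two architectures that have no dense pointwise layers.
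Consider $w=Nb$ channels, numbered $0,\dots,w-1$ and divided into $N$ consecutive groups.
Shuffle~\citep{zhang2018} alternates group convolutions with the fixed permutation $\Pi$ that moves channel $kb+j$ to position $jN+k$, where $0\leq k<N$ and $0\leq j<b$.
A BGC layer~\citep{lee2023} is given by
\begin{equation*}
\by^k=\bW^{kk}\bx^k+\bar{\bW}^k\bar{\bx},\qquad
\bar{\bx}=\frac1N\sum_{l}\bx^l.
\end{equation*}

\begin{lemma}
\label{lem:simulate}
Let $N,b\geq2$.
Every $w\times w$ pointwise or diagonal convolution is a product of Shuffle layers, and is also a product of BGC layers.
\end{lemma}
\begin{proof}
Since $\Pi$ has finite order, the products of Shuffle layers include $\Pi^{\pm1}$ and all group convolutions.
BGC includes all group convolutions as well.
In both cases, we thus have all diagonal matrices and all transvections within a group.
By Gaussian elimination, it remains to obtain the other real transvections.

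For Shuffle, write $i\sim j$ if $i=j$ or if all real transvections between channels $i$ and $j$ are available.
Commutators of transvections show that $\sim$ is transitive, and it is invariant under $\Pi^{\pm1}$.
We prove $j-1\sim j$ by induction on $j$.
This is clear unless $j=kb$ with $1\leq k<N$.
In that case $k<j$, so $k-1\sim k$.
Applying $\Pi^{-1}$ gives $(k-1)b\sim kb$, and $(k-1)b$ lies in the same group as $j-1$.

For BGC, the choice $\bar{\bW}^k=NA$ and $\bW^{kk}=I-A$ adds $A\sum_{l'\neq k}\bx^{l'}$ to group $k$, while the other groups are left unchanged.
Compose this layer with the corresponding layer for $-A$, conjugated by a sign change of a group $l\neq k$.
The result adds $2A\bx^l$ to group $k$, for an arbitrary real matrix $A$.
\end{proof}

If $N$ divides $n$, then Theorem~\ref{thm:upper} and Lemma~\ref{lem:simulate} show that one extra channel per group suffices for both architectures in two dimensions.
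Here, the input is padded with zero channels and the output is read from the first $n$ channels.

In three dimensions, a Shuffle network of width $w\leq2n$ has group size at most $w/2$.
Theorem~\ref{thm:lower3} gives $w/n\geq\psi_3(w/(2n))$, and hence $w>1.12n$.
A BGC layer is a network of width $w+w/N$ with group size $w/N$: we append the mean, apply the group convolution, and add the balancing terms by transvections.
Thus $(1+1/N)w/n\geq\psi_3(w/(Nn))$, which gives $w>1.06n$ for $N\geq8$.
Both lower bounds on $w/n$ tend to $6/5$ as $N\to\infty$.
Table~\ref{tab:summary} collects these results.

\begin{table}
\centering
\caption{Widths for representing every standard convolution on $n\geq2$ channels. The number of groups $N$ is assumed to divide $n$.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Architecture & Sufficient for $d=2$ & Necessary for $d=3$\\
\midrule\midrule
Depthwise separable & $n+1$ (optimal) & $6n/5$\\
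Shuffle, $N\geq2$ & $n+N$ & $1.12n$\\
BGC, $N\geq2$ & $n+N$ & $1.06n$ if $N\geq8$\\
\bottomrule
\end{tabular}
\end{table}

We now turn to earlier representation results.
\citet{guo2018} write a convolution with $K$ weights per kernel as a sum of at most $K$ depthwise separable convolutions, using parallel branches.
Products of structured real matrices are studied by \citet{dao2020}, \citet{gorbunov2024}, and \citet{chen2026}.
These results concern pointwise layers, for which the obstruction of this paper is absent.
\citet{stier2026} converts shallow CNNs into deep narrow CNNs, but does not restrict the layers to be group convolutions.
To our knowledge, neither the width $n+1$ in two dimensions nor a linear number of necessary extra channels in three dimensions has been established before.

Several ingredients of our proofs are classical.
The one-dimensional case is the Smith normal form, and is closely related to lifting~\citep{daubechies1998} and to in-place computation of linear maps~\citep{burckel2014}.
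Lemma~\ref{lem:inv} is a direct application of Suslin's theorem; \citet{park1995} give an algorithmic proof of its polynomial version.
Case~1 in the proof of Theorem~\ref{thm:upper} is the row extraction step of the primitive factorization of bivariate polynomial matrices~\citep{morf1977,guiver1982}.
That factorization is known to fail in three variables~\citep{youla1979}.
It leaves dense factors, and the new point in Theorem~\ref{thm:upper} is that one reusable channel removes them.

The correspondence between matrices and line bundles in Theorem~\ref{thm:lower2}(ii) comes from the theory of determinantal representations~\citep{beauville2000}.
The count~\eqref{eqn:count} is the usual one for subrepresentations of a general quiver representation~\citep{schofield1992}, which \citet{reineke2024} used to obtain dimension expanders.
The new point in Theorems~\ref{thm:lower3} and~\ref{thm:approx} is Lemma~\ref{lem:corner}, which connects this expansion property to the width of a network.

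\section{Conclusion}
\label{Sec:Conc}
We studied the width that group convolutions need in order to reproduce standard convolutions.
No extra channel is needed in one dimension, exactly one is needed in two dimensions, and linearly many are needed in three or more dimensions.
The exact lower bounds hold with activation functions, and the bound for $d\geq3$ extends to approximation by stable linear networks.

We finish with the limitations of these results.
We have determined the order of the number of extra channels in three dimensions, but not the constant: for depthwise networks, the minimal width remains between $6n/5$ and $2n-1$.
The proof of Theorem~\ref{thm:upper} gives no bound on the depth or on the weights, so it is a statement about representation capacity and not about computational cost.
Our model also excludes strides and boundary effects of zero padding.
Finding the exact constant in three dimensions, and the depth required at width $n+1$ in two dimensions, are natural next steps.

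\end{document}
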